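\documentclass{article}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\V}{\mathcal{V}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\vc}[1]{\boldsymbol{#1}}
\newcommand{\zf}{\overrightarrow{\vc{z}}}
\newcommand{\zb}{\overleftarrow{\vc{z}}}

\title{A Short Proof of Full Expressiveness\\ for Diachronic Embedding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A temporal knowledge graph records which relations hold between which entities, and when. An embedding model for such graphs is \emph{fully expressive} if it can fit every assignment of truth values. Goel, Kazemi, Brubaker and Poupart established this property for their model DE-SimplE by using Fourier series to build a detector for each timestamp inside a nested block construction. In this paper, we give a proof that needs neither the series nor the detectors. We interpolate the whole history of a triple by one complex polynomial, and read the amplitudes, frequencies and phases of the embedding from its terms. The argument is finite and self-contained, and it applies to arbitrary real timestamps. It also shows that embeddings of size $|\R||\V||\T|$, the product of the numbers of relations, entities and timestamps, reproduce any table of real scores exactly.
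\end{abstract}

\section{Introduction}
A temporal knowledge graph (KG) is a collection of dated facts such as $(\mathsf{Ada},\mathsf{Visited},\mathsf{Rome},2014)$. Since many true facts are missing from any such collection, one fits a model that gives a score to every candidate fact. A basic question is whether some pattern of true and false facts is beyond the reach of the model. If none is, the model is called fully expressive.

\citet{goel} introduced DE-SimplE, in which the features of an entity are sinusoids in time. Their main theorem states that it is fully expressive. The difficulty is that no parameter of DE-SimplE belongs to a timestamp, so there is no obvious place to store what is true at a given time. Their proof creates such places by assembling groups of sinusoids, each of which is active at a single timestamp.

In this paper, we store a history by frequency instead. The proof rests on the identity
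\[
\operatorname{Im}\big(ae^{ib}x^k\big)=a\sin(k\omega t+b)\qquad\text{at }x=e^{i\omega t}.
\]
The right side is a DE-SimplE feature, and the left side is the imaginary part of a general term of a complex polynomial. A polynomial can take any prescribed values at finitely many points, so a sum of features can too.

The ingredients are not new. Passing between sinusoids and polynomials on the unit circle is the textbook approach to trigonometric interpolation \cite{davis,zygmund}, and we select coordinates with the indicator vectors of \citet{simple}. Our contribution is the resulting short proof for DE-SimplE, together with its explicit embedding size.

\section{Background and Notation}
\textbf{Notation:} Vectors are written in bold, and $\vc{z}[n]$ is the coordinate of $\vc{z}$ with index $n$. We put $\langle\vc{z}_1,\vc{z}_2,\vc{z}_3\rangle=\sum_n\vc{z}_1[n]\vc{z}_2[n]\vc{z}_3[n]$. The indicator $\mathbf{1}_C$ is $1$ when $C$ holds and $0$ otherwise. The letter $i$ is the imaginary unit.

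\textbf{Worlds:} Fix non-empty finite sets $\V$ of entities, $\R$ of relations and $\T\subset\mathbb{R}$ of timestamps. Nothing is assumed about the spacing of $\T$. A \emph{world} is any set $\W\subseteq\V\times\R\times\V\times\T$. Its members are the true tuples, and all other tuples are false.

\textbf{DE-SimplE \cite{goel}:} The hyper-parameters are a size $d$ and a fraction $\gamma\in[0,1]$ of temporal features. A \emph{diachronic vector} $\vc{z}^t\in\mathbb{R}^d$ has the form
\begin{equation}\label{eq:de}
\vc{z}^t[n]=
\begin{cases}
\vc{a}[n]\sin(\vc{w}[n]t+\vc{b}[n]), & 1\le n\le\gamma d,\\
\vc{a}[n], & \gamma d<n\le d,
\end{cases}
\end{equation}
with real parameters $\vc{a},\vc{w},\vc{b}$. Sine is the default activation in \cite{goel} and the one for which the theorem is proved there. An entity $v$ has a head vector $\zf^t_v$ and a tail vector $\zb^t_v$. Both are diachronic, and each has its own parameters. A relation $r$ has two constant vectors $\zf_r,\zb_r\in\mathbb{R}^d$. The score of a tuple is
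\begin{equation}\label{eq:score}
\phi(v,r,u,t)=\tfrac12\Big(\langle\zf^t_v,\zf_r,\zb^t_u\rangle+\langle\zf^t_u,\zb_r,\zb^t_v\rangle\Big).
\end{equation}

\section{Existing Approaches}
We recall the two arguments closest to ours. Neither is used as a black box.

\textbf{SimplE (static) \cite{simple}:} Kazemi and Poole use one coordinate for each pair of a relation and an entity. Two indicator vectors isolate that coordinate, and the other entity of the triple stores $+1$ or $-1$ there.

\textbf{DE-SimplE (temporal) \cite{goel}:} Goel et al.\ make all features temporal and expand each of these coordinates into $|\T|$ groups of $L$ coordinates. They appeal to Fourier sine series to choose, for some large $L$, head features whose sum over a group is $1$ at one timestamp and $0$ at the others. The tail stores one sign per group. Finally, they double the size to handle the second term of Equation~\eqref{eq:score}. The required sinusoids do exist. However, truncating a Fourier series generally gives only approximate values, so this route needs a convergence theorem and an argument to absorb the error. We know of no other published proof of the theorem.

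\section{Histories as Polynomials}
The \emph{history} of a triple $(v,r,u)$ is the list of scores it should receive at the times in $\T$. We wind $\T$ onto the unit circle and pass one polynomial through the history, scaled by $2i$. The head $v$ stores the terms of this polynomial as sinusoids. The relation $r$ and the tail $u$ only select which polynomial is read.

For example, take the history $(-1,1,-1)$ at times $0,1,2$. The map $t\mapsto e^{i\pi t/2}$ sends these times to $1,i,-1$, where the polynomial $-2ix^2$ takes the values $-2i,2i,-2i$. Its single term gives the feature $2\sin(\pi t-\pi/2)$, and the factor $\frac12$ in the score returns the history.

\subsection{Expressivity}
\begin{definition}\label{def:full}
A model is \emph{fully expressive} if, for every world, some instance of the model gives positive scores to all true tuples and negative scores to all false ones.
\end{definition}

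The first sentence below is Theorem~1 of \cite{goel}. Appendix~\ref{app} contains the complete proof.

\begin{theorem}[\textbf{Expressivity}]\label{thm:main}
DE-SimplE is fully expressive. In fact, with $\gamma=1$ and $d=|\R||\V||\T|$, every function $y:\V\times\R\times\V\times\T\to\mathbb{R}$ equals $\phi$ for some choice of parameters.
\end{theorem}

\subsection{Model Variants}
Two further statements describe the scope of the theorem. Neither is needed for its proof, and both are proved in Appendix~\ref{app}.

\textbf{Static Features:} Like the original proof, ours makes all features temporal. Any fixed positive fraction works as well.

\begin{proposition}\label{prop:gamma}
The conclusion of Theorem~\ref{thm:main} holds whenever $\gamma d\ge|\R||\V||\T|$.
\end{proposition}

\textbf{Dates:} The theorem treats a timestamp as one number, both here and in \cite{goel}. The experiments in \cite{goel} use a variant in which each temporal feature is a sum of three sinusoids, in the year, the month and the day. The theorem does not extend to this \emph{additive-date variant}.

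\begin{proposition}\label{prop:dates}
If $\T$ contains all eight dates formed from two years, two months and two days, then the additive-date variant is not fully expressive, whatever $d$ and $\gamma$ are.
\end{proposition}

\section{Comparative Study}
Table~\ref{tab} compares the two proofs. Three steps of the original are removed.

\textbf{No Limit:} Lagrange's formula is a finite identity, checked by substitution. There is no series to truncate, no error to control, and no number $L$ to choose.

\textbf{No Detectors:} Merely replacing Fourier series by interpolation in \cite{goel} would still leave a group of sinusoids for every timestamp. The groups must be kept apart there because the signs are stored in a different vector from the sinusoids. We put the data into the amplitudes and phases themselves. Terms of equal frequency then merge, and one level of the block structure disappears.

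\textbf{No Doubling:} Definition~\ref{def:full} concerns only the total score, so the second term of Equation~\eqref{eq:score} can be set to zero.

\begin{table}[h]
\centering\small
\caption{The two proofs that DE-SimplE is fully expressive.}\label{tab}
\begin{tabular}{lll}
\toprule
 & Goel et al.\ \cite{goel} & This paper\\
\midrule
Tool for time & Fourier sine series & Lagrange's formula\\
Coordinate index & half, relation, entity, time, term & relation, entity, degree\\
Embedding size & $2|\R||\V||\T|L$, with $L$ unspecified & $|\R||\V||\T|$\\
Stated conclusion & any signs & any real scores\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}
\textbf{Temporal KG Embedding:} \citet{tuckert} prove full expressiveness for TuckERT by placing the truth table in a core tensor. \citet{boxte} prove it for BoxTE with size $\min(|\R||\V||\T|,|\R||\V|^2)$. Both models have free parameters for every timestamp, so their proofs do not face the interpolation step. \citet{fitter} study how sinusoidal encodings represent periodic sequences on integer times in a different, inductive model.

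\textbf{Trigonometric Interpolation:} Interpolation by sinusoids at unequally spaced points goes back to Gauss; see \cite{davis,zygmund}. The first half of our proof is a form of this classical fact. It uses about twice as many frequencies as the usual form, which saves us from treating conjugate symmetry and the parity of $|\T|$.

\textbf{Neural Network Interpolation:} \citet[Theorem~5.1]{pinkus} shows that if $\sigma:\mathbb{R}\to\mathbb{R}$ is continuous and not a polynomial, then any real data at $m$ distinct points are matched by a sum of $m$ terms $a\,\sigma(wt+b)$. That result could replace the first half of our proof, and it would extend Theorem~\ref{thm:main} to all such activations. It draws on universal approximation theory, which we do not use.

\section{Conclusion}
The full expressiveness of DE-SimplE follows from writing the coefficients of an interpolating polynomial in polar form. The proof is explicit and reproduces arbitrary real scores with size $|\R||\V||\T|$. We have not tried to minimize this size. Finding the smallest size that suffices for sparse worlds is a natural next question.

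\appendix
\section{Proofs of the Theorem and Propositions}\label{app}
\setcounter{theorem}{0}
\setcounter{proposition}{0}

\begin{theorem}
DE-SimplE is fully expressive. In fact, with $\gamma=1$ and $d=|\R||\V||\T|$, every function $y:\V\times\R\times\V\times\T\to\mathbb{R}$ equals $\phi$ for some choice of parameters.
\end{theorem}

\begin{proof}
Let $m=|\T|$. Choose $\omega>0$ with $\omega(\max\T-\min\T)<2\pi$, so that the points $x_t=e^{i\omega t}$, $t\in\T$, are distinct. For each triple $(v,r,u)$, the polynomial
\[
\sum_{s\in\T}2i\,y(v,r,u,s)\prod_{s'\in\T\setminus\{s\}}\frac{x-x_{s'}}{x_s-x_{s'}}
\]
has degree less than $m$ and equals $2i\,y(v,r,u,t)$ at $x=x_t$. Write its coefficient of $x^k$ as $a_{vruk}\,e^{ib_{vruk}}$ with $a_{vruk},b_{vruk}\in\mathbb{R}$. Taking imaginary parts at $x=x_t$ gives
\begin{equation}\label{eq:history}
\sum_{k=0}^{m-1}a_{vruk}\sin(k\omega t+b_{vruk})=2\,y(v,r,u,t)\qquad\text{for all }t\in\T.
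\end{equation}

Index the $d$ coordinates by $n=(r',u',k)\in\R\times\V\times\{0,\dots,m-1\}$, and set
\begin{align*}
\zf^t_v[n]&=a_{vr'u'k}\sin(k\omega t+b_{vr'u'k}), & \zf_r[n]&=\mathbf{1}_{r'=r},\\
\zb^t_u[n]&=\mathbf{1}_{u'=u}\,\sin(0\cdot t+\pi/2), & \zb_r[n]&=0.
\end{align*}
Both entity vectors have the form~\eqref{eq:de}. In the score~\eqref{eq:score}, the second term vanishes and the first keeps only the coordinates with $r'=r$ and $u'=u$. So $\phi(v,r,u,t)$ is half the left side of~\eqref{eq:history}, that is, $\phi=y$. For a world $\W$, take $y=1$ on $\W$ and $y=-1$ elsewhere.
\end{proof}

\begin{proposition}
The conclusion of Theorem~\ref{thm:main} holds whenever $\gamma d\ge|\R||\V||\T|$.
\end{proposition}

\begin{proof}
The first $|\R||\V||\T|$ coordinates are temporal. Use the construction above on them, and set all remaining parameters to zero.
\end{proof}

\begin{proposition}
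If $\T$ contains all eight dates formed from two years, two months and two days, then the additive-date variant is not fully expressive, whatever $d$ and $\gamma$ are.
\end{proposition}

\begin{proof}
Call the dates $t_{jkl}$, where $j,k,l\in\{0,1\}$ choose the year, month and day, and fix a triple $(v,r,u)$. On these dates every entity feature, static or temporal, has the form $f(j)+g(k)+h(l)$. The score is a linear combination of products of two such features. It is therefore a sum of terms, each independent of at least one of $j,k,l$. Hence
\[
\sum_{j,k,l\in\{0,1\}}(-1)^{j+k+l}\,\phi(v,r,u,t_{jkl})=0.
\]
Take a world in which $(v,r,u,t_{jkl})$ is true exactly when $j+k+l$ is even. Classifying it correctly would make all eight summands positive, a contradiction.
\end{proof}

\end{document}
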